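# Multi-class boosting of VC classes with a sample size independent of the number of labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the first part of the paper we study bagging in a general decision-theoretic model with convex losses. We show that the expected test loss of a bagged algorithm exceeds the expected training loss of the original algorithm by at most twice the Rademacher complexity of the corresponding *linear* problem. For symmetric sets of slopes, this determines the minimax expected excess loss to within a factor of 12.

In the second part we apply the method to boosting with the pseudo-loss of Freund and Schapire. Suppose that the weak learner always achieves pseudo-loss at most $1/2-\gamma$, using hypotheses from a class of VC-dimension (or pseudo-dimension) $d$ over instance–label pairs. We give an efficient booster that outputs a single weighted vote whose error, from $N$ examples and with probability $1-\delta$, is $O((d/\gamma^2+\ln(2/\delta))/N)$. The bound does not depend on the number $k$ of labels, and it matches the known two-label lower bound in the range where that bound applies. Under the same assumptions, AdaBoost.M2 can need $\Omega(\log k)$ examples even for constant $d$ and $\gamma$. We also remove the dependence on $k$ for realizable learning with any class of scoring functions whose pairwise comparisons have finite VC-dimension.

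## 1 Introduction

A naturalist is assembling a key for identifying beetles. For any collection of specimens, a colleague can suggest a simple rule that marks some species as plausible and others as not. The rules are crude, but each tells the true species from its rivals slightly more often than chance. With enough of them, the key names every specimen in her cabinet correctly. A new specimen, however, must beat several hundred thousand rival species, and one rival that the rules happen to favor is enough to cause a mistake. Must her cabinet grow with the number of species?

In this paper we show that it need not, provided the rules come from a class of bounded VC-dimension. She should build many keys from random halves of the cabinet and add up their scores.

We begin with a model that has nothing to do with labels. A learner chooses a *decision* $f$ from a convex subset $\Delta$ of a real vector space. On *outcome* $\omega$ it suffers a finite loss $\lambda(f,\omega)$. It sees $N$ independent outcomes from an unknown distribution and wants to minimize $L(f)=\mathrm E\,\lambda(f,\omega)$.

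Let $G$ be a set of linear functionals, uniformly bounded on $\Delta$. We say that the loss *has slopes in* $G$ if every $\lambda(\cdot,\omega)$ is a pointwise supremum of affine functions whose linear parts belong to $G$. Define

$$R(b)=\sup_{g_1,\dots,g_b\in G}\ \mathrm E\sup_{f\in\Delta}\sum_{i=1}^b\sigma_i g_i(f), \tag{1}$$

where the $\sigma_i$ are independent uniform signs. Throughout, we assume that the quantities we take expectations of are measurable and integrable.

In Section 2 we show that bagging any empirical loss minimizer gives expected excess loss at most $2R(N+1)/(N+1)$. When $G=-G$, no algorithm improves on this in the worst case by more than a factor of 12, even for linear losses. Section 3 gives examples.

Empirical loss minimization alone does not have this guarantee [12, 18]. The bound of Carmon, Livni and Yehudayoff [7] for it has an additional term proportional to the dimension. On-line algorithms avoid that term, but they are governed by a martingale version of (1), which can be far larger [20].

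Bagging is due to Breiman [4]. Our leave-one-out calculation is closest to that of Soloff, Barber and Willett [19], who proved that bagging is stable for real-valued and Hilbert-valued outputs. We also recall, but have not been able to check, a 2026 preprint of Montasser on bagging for adversarially robust learning. We therefore claim no priority for the device of fixing a worst-case witness before drawing the bag.

### Boosting

Freund and Schapire [13] extended AdaBoost to $k$ labels by asking the weak learner to separate the correct label from incorrect ones. Their algorithm, AdaBoost.M2, has a training error bound that is worse than the binary bound by a factor of $k-1$. This costs about $\log k$ in the number of rounds. Generalization bounds based on the number of rounds, on margins [17], or on the Natarajan dimension [10] also grow with $k$.

For two labels, Larsen and Ritzert [15] showed that the optimal sample size for error $\epsilon$ is

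$$\Theta\!\left(\frac{d}{\gamma^2\epsilon}+\frac{\ln(1/\delta)}{\epsilon}\right). \tag{2}$$

Their lower bound requires $d\ge C\log(1/\gamma)$ and sufficiently small $\gamma,\epsilon,\delta$. Larsen [14] attained (2) using bagging. Both algorithms output a majority of majorities, and whether a single weighted vote can attain (2) was left open in [8]. Recently da Cunha, Larsen and Zou [9] replaced $d/\gamma^2$ by the $\gamma$-VC dimension of Alon et al. [2], taken at a constant multiple of $\gamma$.

Bounds free of $k$ are known for linear predictors [11]. They are also known for weak hypotheses that name a single label, under a different weak learning condition [6]. On the other hand, Brukhim et al. [5] found a class with infinitely many labels that has Natarajan dimension one and cannot be learned at all. So easy two-label subproblems do not in general make a multi-class problem easy.

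Our main result, in Section 4, is that the sample size (2) suffices for every finite $k$. We assume that the weak hypotheses have pseudo-dimension $d$ and always achieve pseudo-loss at most $1/2-\gamma$. The algorithm averages the scores of AdaBoost.M2 over random subsamples. Its output is a single weighted vote, so the case $k=2$ answers the question from [8]. We also show that neither AdaBoost.M2 nor a plurality vote of its runs has a guarantee free of $k$.

In Section 5 we treat arbitrary classes of scoring functions and extend the bound of [9] to any number of labels.

These results concern the number of examples. The running time is polynomial in $k$, as it is for AdaBoost.M2, and the number of calls to the weak learner is polylogarithmic in $k$.

## 2 The bagging algorithm and its analysis

Let $A$ map finite sequences of outcomes, including the empty one, into $\Delta$. We take $A$ to be deterministic; if it is randomized, fix its random seed. Figure 1 shows the form of bagging that we use.

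---

**Algorithm Bag$(A,K)$**

**Input:** a sequence $S$ of outcomes.

**Do for** $j=1,\dots,K$, independently:

1. Keep each element of $S$ independently with probability $1/2$.
2. Put the kept elements in uniformly random order.
3. Run $A$ on them to obtain $f_j$.

**Output** $\frac1K\sum_j f_j$.

*Figure 1: Bagging by random halves.*

---

We write $\bar A(S)$ for the expectation of $f_1$ given $S$, and call it the *ideal bag*. It is a finite convex combination of points of $\Delta$, and it does not depend on the order of $S$. We analyze the ideal bag first and pass to finite $K$ in Sections 4 and 5.

### 2.1 Analysis

Fix any sequence $S=(\omega_1,\dots,\omega_n)$, and let $S^{-i}$ be $S$ with $\omega_i$ removed. Consider one iteration of Figure 1 on $S$. Let $U$ be the set of kept indices and $f$ the resulting decision. Put

$$F_i=\bar A(S^{-i})=\mathrm E[f\mid i\notin U],\qquad t_i=\mathrm E[\lambda(f,\omega_i)\mid i\in U].$$

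Thus $\lambda(F_i,\omega_i)$ is a leave-one-out loss of the bag, while $t_i$ is a training loss of $A$.

**Lemma 1** *Suppose that $\lambda$ has slopes in $G$. For every sequence $S$ and every $B\subseteq\{1,\dots,n\}$,*

$$\sum_{i\in B}\bigl(\lambda(F_i,\omega_i)-t_i\bigr)\le 2R(|B|).$$

**Proof:** Fix $\eta>0$. For each $i$, choose an affine function $a_i\le\lambda(\cdot,\omega_i)$, with linear part $g_i\in G$, such that $a_i(F_i)\ge\lambda(F_i,\omega_i)-\eta$. These choices depend on $S$ but not on $U$.

Let $\sigma_i=1$ if $i\notin U$ and $\sigma_i=-1$ otherwise. These are independent uniform signs. Since $a_i$ is affine and lies below the loss,

$$
\begin{aligned}
\lambda(F_i,\omega_i)-t_i-\eta
&\le \mathrm E[a_i(f)\mid i\notin U]-\mathrm E[a_i(f)\mid i\in U]\\
&=2\,\mathrm E[\sigma_i g_i(f)].
\end{aligned}
$$

Sum over $i\in B$. Because $f\in\Delta$, the sum of the right sides is at most $2R(|B|)$. Now let $\eta\to0$. ∎

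The loss at $\omega_i$ may be a maximum of a huge number of affine functions. The proof uses only one of them, which is why their number plays no role. Note also that $B$ may be chosen after seeing $S$.

Let $\tau$ be the expectation of $t_1$ when $S$ consists of $N+1$ independent outcomes. We call $\tau$ the *expected training loss* of $A$.

**Theorem 2** *Suppose that $\lambda$ has slopes in $G$, and let $S$ consist of $N$ independent outcomes. For every algorithm $A$,*

$$\mathrm E\,L(\bar A(S))\le\tau+\frac{2R(N+1)}{N+1}.$$

*If $A$ minimizes the average loss on its input to within $\eta$, then $\tau\le\inf_{f\in\Delta}L(f)+\eta$.*

**Proof:** Apply Lemma 1 to $n=N+1$ independent outcomes with $B=\{1,\dots,n\}$, and take expectations. Each $\lambda(F_i,\omega_i)$ has expectation $\mathrm E\,L(\bar A(S))$, and each $t_i$ has expectation $\tau$. This gives the first claim.

For the second, fix any $f^*\in\Delta$. Then

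$$\tau=\frac2n\,\mathrm E\sum_{i\in U}\lambda(f,\omega_i)
\le\frac2n\,\mathrm E\sum_{i\in U}\bigl(\lambda(f^*,\omega_i)+\eta\bigr)=L(f^*)+\eta.\qquad ∎$$

The bound is tight for every decision space and every symmetric set of slopes.

**Theorem 3** *Suppose that $G=-G$. Take the outcomes to be the elements of $G$, with loss $\lambda(f,g)=g(f)$. For every algorithm that produces $\hat f\in\Delta$ from $N$ independent outcomes,*

$$\sup\Bigl(\mathrm E\,L(\hat f)-\inf_{f\in\Delta} L(f)\Bigr)\ge\frac{R(N+1)}{6(N+1)},$$

*where the supremum is over distributions on $G$.*

We prove this in the appendix.

### 2.2 How to obtain high confidence

For classification, Lemma 1 will bound the number of leave-one-out mistakes. Figure 2 turns such a bound into one that holds with high probability. The two martingale estimates below are due to Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1]. We finish with validation, so that the output is one of the candidate classifiers and keeps their form.

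---

**Algorithm Select$(\mathcal L,\delta)$**

**Input:** examples $z_1,\dots,z_N$, with $N\ge3$, and a randomized learner $\mathcal L$.

Set $m=\lfloor N/3\rfloor$ and $J=\lceil\log_2(4/\delta)\rceil$.

**Do** $J$ times, independently: choose $t$ uniformly from $\{m,\dots,2m-1\}$ and run $\mathcal L$ on $z_1,\dots,z_t$.

**Output** the candidate with the fewest mistakes on $z_{2m+1},\dots,z_{3m}$.

*Figure 2: Selecting among runs on random prefixes.*

---

**Lemma 4** *Let $\phi(S,z)\in\{0,1\}$ be independent of the order of $S$. Assume the following.*

*(a) For each $n\le 2m$, almost every sample $S=(z_1,\dots,z_n)$ satisfies $\sum_i\phi(S^{-i},z_i)\le M$.*

*(b) Whenever $\phi(S,z)=0$, the classifier $\mathcal L(S)$ errs on $z$ with probability at most $1/m$.*

*Then, with probability at least $1-\delta$, the output of* **Select** *has error at most $(18M+32\ln(8/\delta))/m$.*

**Proof:** A Bernoulli variable $X$ with mean $p$ satisfies

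$$\mathrm E\,e^{X}\le e^{(e-1)p},\qquad \mathrm E\,e^{-X}\le e^{-(1-1/e)p}. \tag{3}$$

For $m\le t<2m$, let $X_t=\phi((z_1,\dots,z_t),z_{t+1})$ and $r_t=\mathrm E[X_t\mid z_1,\dots,z_t]$.

Condition on the multiset $\{z_1,\dots,z_{t+1}\}$ and on all later examples. This determines $X_s$ for every $s>t$. By exchangeability and (a), the conditional mean of $X_t$ is at most $M/m$. Applying (3) successively for $t=m,m+1,\dots$ gives

$$\mathrm E\exp\Bigl(\sum_t X_t\Bigr)\le e^{(e-1)M}.$$

Conditioning instead on the past gives

$$\mathrm E\exp\Bigl((1-1/e)\sum_t r_t-\sum_t X_t\Bigr)\le1.$$

Apply Markov's inequality to both. With probability at least $1-\delta/2$,

$$\sum_t r_t\le3M+4\ln(4/\delta).$$

Fix $z_1,\dots,z_{2m}$ for which this holds. By (b), each candidate has expected error at most

$$\bar\epsilon=\frac{3M+4\ln(4/\delta)+1}{m}.$$

The candidates are independent, so with probability at least $1-2^{-J}\ge1-\delta/4$ one of them has error at most $2\bar\epsilon$.

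Finally, put $a=\ln(8J/\delta)\le2\ln(8/\delta)$. By (3) and a union bound, with probability at least $1-\delta/4$, every candidate's error $p$ and number $Z$ of validation mistakes satisfy

$$(1-1/e)mp-a\le Z\le(e-1)mp+a.$$

The selected candidate then has error at most $6\bar\epsilon+4a/m$, which is within the stated bound. ∎

## 3 Applications

The *pseudo-dimension* of a class $H$ of $[0,1]$-valued functions is the VC-dimension of the sets $\{(v,r):h(v)\ge r\}$, $h\in H$. For Boolean functions it is the usual VC-dimension.

We use the following standard consequence of Dudley's entropy bound [21, Section 8.3]. There is an absolute constant $c$ such that, if $H$ has pseudo-dimension at most $d$, where $d\ge1$, then for all points $v_1,\dots,v_b$,

$$\mathrm E\sup_{h\in H}\Bigl|\sum_{i=1}^b\sigma_i h(v_i)\Bigr|\le c\sqrt{db}. \tag{4}$$

The real-valued case follows from the Boolean one by writing $h=\int_0^1[\![h\ge r]\!]\,dr$, where $[\![\cdot]\!]$ denotes an indicator. The left side of (4) is unchanged if $H$ is replaced by the convex hull of $H\cup\{0\}$.

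**Example 1.** Let $\Delta$ be the unit ball of $\mathbb R^p$, and let the losses be convex and 1-Lipschitz in the Euclidean norm. Then $R(b)\le\sqrt b$. So the ideal bag of any empirical minimizer has expected excess loss at most $2/\sqrt{N+1}$. This rate is familiar from gradient methods, but an empirical minimizer without bagging can need $\Omega(p)$ examples to reach a constant excess loss [12].

**Example 2.** Let $H$ have pseudo-dimension $d$ on a finite set $V$, and let $\Delta$ be its convex hull. Let the losses be convex functions on $\mathbb R^V$ that are 1-Lipschitz in the maximum norm. Their slopes lie in the $\ell_1$ unit ball. The expectation in (1) is convex in each $g_i$, so it is largest when each $g_i$ is a signed evaluation at a point. By (4), the ideal bag of an empirical minimizer has expected excess loss $O(\sqrt{d/N})$, whatever the size of $V$.

This cannot be obtained from a worst-case regret bound. Take thresholds on $2^T$ points with the loss $|f(v)-y|$. By binary search, an adversary forces every on-line algorithm to lose at least $T/2$ in $T$ rounds, while some threshold loses nothing.

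## 4 Boosting

Let $Y$ be a set of $k\ge2$ labels, and let examples $(x,y)$ be drawn independently from a distribution on $X\times Y$. Weak hypotheses are functions $h:X\times Y\to[0,1]$ from a class $H$ of pseudo-dimension at most $d$, where $d\ge 1$.

The weak learner receives a sample, a distribution $D$ on it, and for each example $i$ a distribution $q(i,\cdot)$ on the incorrect labels. The *pseudo-loss* [13] of $h$ is

$$\frac12\sum_iD(i)\Bigl(1-h(x_i,y_i)+\sum_{v\ne y_i}q(i,v)\,h(x_i,v)\Bigr).$$

We say that the weak learner has *advantage* $\gamma\in(0,1/2]$ if, for almost every finite sample and for all $D$ and $q$, it returns some $h\in H$ of pseudo-loss at most $1/2-\gamma$. It may choose among such hypotheses adversarially. The booster has no other access to $H$.

A *scoring function* $f:X\times Y\to\mathbb R$ predicts a label that maximizes $f(x,\cdot)$. Its *margin* on $(x,y)$ is

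$$\operatorname{mar}(f;x,y)=f(x,y)-\max_{v\ne y}f(x,v).$$

In this section $\Delta$ is the convex hull of $H\cup\{0\}$. We call its elements *votes*.

### 4.1 The new boosting algorithm

We recall AdaBoost.M2. On $n$ examples, it keeps a weight for each pair $(i,v)$ with $v\ne y_i$, initially $1/(n(k-1))$. In round $t$ it normalizes these weights to obtain $D(i)q(i,v)$, and receives a hypothesis $h_t$ of pseudo-loss $\epsilon_t$. It sets $\beta_t=\epsilon_t/(1-\epsilon_t)$ and multiplies the weight of $(i,v)$ by

$$\beta_t^{(1+h_t(x_i,y_i)-h_t(x_i,v))/2}.$$

Let $A_T$ be the algorithm that runs $T$ rounds and returns the vote

$$\frac{\sum_t\alpha_th_t}{\sum_t\alpha_t},\qquad \alpha_t=\ln(1/\beta_t).$$

If some $\epsilon_t=0$, it stops and returns $h_t$. On the empty sample it returns $0$. Our booster is shown in Figure 3.

---

**Algorithm BagBoost**

**Input:** $N\ge3$ examples, a weak learner, integers $T$ and $K$, and $\delta\in(0,1)$.

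1. Let $\mathcal L$ be the learner that predicts with the vote **Bag**$(A_T,K)$.
2. Run **Select**$(\mathcal L,\delta)$.

**Output** the selected vote.

*Figure 3: The new boosting algorithm.*

---

The output has the same form as that of AdaBoost.M2: it maximizes a nonnegative weighted sum of weak hypotheses.

### 4.2 Analysis

We need two facts. The first is the margin argument of Schapire, Freund, Bartlett and Lee [17], written out for the pseudo-loss.

**Lemma 5** *Suppose that the weak learner has advantage $\gamma$ and that $T\ge2\gamma^{-2}\ln(kn)$. Then, on almost every sample of $n$ examples, $A_T$ returns a vote whose margin exceeds $\gamma/2$ on all of them.*

**Proof:** If some $\epsilon_t=0$, the returned hypothesis has margin 1, since all weights are positive. Otherwise put $\theta=\gamma/2$ and $r_t=1-2\epsilon_t$. Then $\theta\le1/4$ and $r_t\ge4\theta$.

For $u\in[0,1]$ we have $\beta^u\le1-(1-\beta)u$. Hence round $t$ multiplies the total weight by at most $1-(1-\beta_t)(1-\epsilon_t)=2\epsilon_t$.

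Suppose that the final vote has $f(x_i,y_i)-f(x_i,v)\le\theta$ for some $v\ne y_i$. Then the final weight of $(i,v)$ is at least $\prod_t\beta_t^{(1+\theta)/2}/(n(k-1))$. Comparing this with the total weight gives

$$1\le n(k-1)\prod_t(1-r_t)^{(1-\theta)/2}(1+r_t)^{(1+\theta)/2}.$$

The logarithm of the $t$th factor is

$$\frac{1-\theta}2\ln(1-r_t^2)+\theta\ln(1+r_t)\le-\frac38r_t^2+\frac14r_t^2\le-\frac{\gamma^2}2.$$

So $1\le n(k-1)e^{-T\gamma^2/2}<1$, a contradiction. ∎

The second fact is where $k$ disappears. It holds for any algorithm that outputs votes, with no weak learning assumption.

**Lemma 6** *Let $A$ output votes, and let $\theta>0$. For any $n$ examples, define $F_i$ and $t_i$ as in Section 2.1, using the loss*

$$\lambda(f,(x,y))=\max\{0,\ \theta-\operatorname{mar}(f;x,y)\}.$$

*Then the number of indices $i$ with $\operatorname{mar}(F_i;x_i,y_i)\le\theta/2$ is at most*

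$$\frac4\theta\sum_{i=1}^nt_i+\frac{64c^2d}{\theta^2}.$$

**Proof:** The loss is the maximum of $0$ and the affine functions $\theta-f(x,y)+f(x,v)$, $v\ne y$. Each nonzero slope is a difference of two evaluations, so (4) gives $R(b)\le2c\sqrt{db}$.

Let $B$ be the set of indices in question, and let $b=|B|$. Every $i\in B$ has $\lambda(F_i,(x_i,y_i))\ge\theta/2$, and all $t_i$ are nonnegative. By Lemma 1,

$$\frac{b\theta}2\le\sum_it_i+4c\sqrt{db}\le\sum_it_i+\frac{b\theta}4+\frac{16c^2d}{\theta}.$$

Rearranging proves the lemma. ∎

Taking $n=N+1$ and averaging shows that, for *every* distribution, the ideal bag on $N$ examples has expected error at most

$$\frac{4\tau}{\theta}+\frac{64c^2d}{\theta^2(N+1)}.$$

This margin bound allows noisy labels and does not involve $k$. We can now prove the main theorem.

**Theorem 7** *There is an absolute constant $C$ with the following property. Suppose that the weak learner has advantage $\gamma$ and that its hypotheses come from a class of pseudo-dimension at most $d$, where $d\ge1$. Let $T,K\ge32\gamma^{-2}\ln(2kN)$. Then, for every finite $k\ge2$, with probability at least $1-\delta$ the vote output by* **BagBoost** *has error at most*

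$$C\,\frac{d/\gamma^2+\ln(2/\delta)}{N}.$$

**Proof:** We apply Lemma 4 with

$$\phi(S,(x,y))=[\![\operatorname{mar}(\bar A_T(S);x,y)\le\gamma/4]\!].$$

Take $\theta=\gamma/2$ in Lemma 6. By Lemma 5, almost surely every $t_i$ is zero for samples of size at most $N$. So condition (a) holds with $M=256c^2d/\gamma^2$.

For condition (b), suppose that $\phi(S,(x,y))=0$, and fix $v\ne y$. The $K$ numbers $f_j(x,y)-f_j(x,v)$ are independent, lie in $[-1,1]$, and have mean greater than $\gamma/4$. By Hoeffding's inequality, their average is nonpositive with probability at most $e^{-K\gamma^2/32}$. A union bound over $v$ shows that the vote errs on $(x,y)$ with probability at most $1/N$. Lemma 4 now gives the result. ∎

With the smallest permitted $T$ and $K$, the booster makes $O(\gamma^{-4}\ln^2(kN)\ln(2/\delta))$ calls. Its remaining work is $O(Nk)$ arithmetic operations and hypothesis evaluations per call.

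Larger values of $T$ and $K$ never harm the bound. In particular, the booster need not know $d$ or $\gamma$. The bound is trivial when $\gamma^{-2}>N$, so $T=K=\lceil32N\ln(2kN)\rceil$ always suffices.

### 4.3 Lower bounds

Larsen and Ritzert [15] proved the following. If $d$ is at least a sufficiently large constant times $\log(1/\gamma)$, and $\gamma,\epsilon,\delta$ are below absolute constants, then there are binary problems on which every learner needs the number of examples in (2). In these problems a class of VC-dimension at most $d$ contains, for every distribution, a hypothesis of error at most $1/2-\gamma$.

These problems embed in our model for every $k\ge2$. Given a binary hypothesis $b:X\to\{0,1\}$, put $h(x,1)=b(x)$, $h(x,0)=1/2$, and $h(x,v)=0$ for all other labels. This preserves the dimension. If $b$ has error at most $1/2-\gamma$ under $D$, then $h$ has pseudo-loss at most $1/2-\gamma/2$ for every $q$. So in this range Theorem 7 is optimal up to a constant factor, for each $k$.

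We next show that the usual algorithms do depend on $k$. The example adapts the one that Daniely et al. [10] used to separate empirical risk minimizers.

**Theorem 8** *Let $k\ge3$, $N\ge1$ and $s=\lfloor\log_2(k-1)\rfloor$. There are a class of pseudo-dimension one, a distribution, and a weak learner of advantage $1/4$ that minimizes the pseudo-loss exactly, for which AdaBoost.M2 on $N$ examples has expected error at least*

$$\min\{1/2,\ s/(4N)\}$$

*after any number of rounds. The same holds for any plurality vote of classifiers obtained by running AdaBoost.M2 on nonempty subsamples.*

**Proof:** Let $X=\{0,1,\dots,s\}$. Use one label $\star$, and one label for each subset $a\subseteq\{1,\dots,s\}$. The correct label is always $\star$. Define

$$h_a(x,\star)=\tfrac12,\qquad h_a(x,a)=[\![x\in a]\!],$$

and let $h_a$ vanish on all other labels. At each point of $X\times Y$, either all hypotheses agree or exactly one is nonzero. So the pseudo-dimension is one.

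The weak learner returns $h_a$, where $a$ is the set of points of $\{1,\dots,s\}$ absent from its sample. The pseudo-loss is $1/4$, the least possible in this class. AdaBoost.M2 receives this same hypothesis in every round, and so predicts the label $a$ at every $x\in a$. Hence every run on a nonempty subsample errs on every nonzero point that is absent from the full sample. So does any plurality vote of such runs.

Give each nonzero point probability $p=\min\{1/s,1/(2N)\}$, and put the rest on $0$. The expected mass of the absent nonzero points is $sp(1-p)^N\ge sp/2$. ∎

In this example each run ranks the correct label second on the unseen points, but different runs tend to put different labels first. Averaging the scores uses this information, and voting on the predicted labels discards it.

## 5 Arbitrary scoring functions

So far the scores have been votes over a class of bounded dimension. We now let $\mathcal F$ be any class of scoring functions, convex or not. Its *differences* are the functions

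$$\partial f(x,y,v)=f(x,y)-f(x,v),\qquad f\in\mathcal F.$$

Recall that $\operatorname{fat}_\rho$ of a real-valued class is the largest number of points $u_i$ for which there are levels $r_i$ with the following property: for every choice of signs $\sigma_i$, some function $g$ in the class has $\sigma_i(g(u_i)-r_i)\ge\rho$ for all $i$.

We use a theorem of Mendelson and Vershynin [16]. There are absolute constants $C_0,c_0>0$ such that, for every class of functions bounded by 1, every probability measure and every $0<t<1$, the class contains an $L_2$ cover of itself of radius $t$ and size at most $(2/t)^{C_0\operatorname{fat}_{c_0t}}$. Put $c_1=c_0/16$.

Fix $\theta\ge0$. If $\theta=0$, let $\psi(u)=[\![u>0]\!]$, and let $D_0$ be the VC-dimension of the comparisons $[\![\partial f>0]\!]$. If $\theta>0$, let

$$\psi(u)=\min\{1,\max\{0,u/\theta\}\},\qquad D_\theta=\operatorname{fat}_{c_1\theta}(\{\partial f:f\in\mathcal F\}).$$

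The idea is to bag the pairwise comparisons instead of the scores. Given an algorithm $A$ with outputs in $\mathcal F$, let $A'$ return the table $\psi\circ\partial f$ whenever $A$ returns $f$. The learner $\mathcal L$ computes $P=\textbf{Bag}(A',K)$ and predicts a label $y$ that maximizes $\min_{v\ne y}P(x,y,v)$.

**Theorem 9** *Let $\theta\ge0$. Suppose that, on almost every finite sample, $A$ returns a function in $\mathcal F$ whose margin exceeds $\theta$ on all its examples. Let $K\ge8\ln(kN)$. Then, with probability at least $1-\delta$, the output of* **Select**$(\mathcal L,\delta)$ *has error*

$$O\!\left(\frac{D_\theta+\ln(2/\delta)}{N}\right),$$

*where the implied constant is absolute.*

**Proof:** Let $\Psi=\{\psi\circ\partial f:f\in\mathcal F\}$. We apply Lemma 1 to $A'$, with $\Delta$ the convex hull of $\Psi$ and

$$\lambda(P,(x,y))=\max_{v\ne y}\bigl(1-P(x,y,v)\bigr).$$

The slopes are negated evaluations at triples, and all training losses are zero. Let $b$ be the number of indices whose leave-one-out loss is at least $1/4$. Lemma 1 gives

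$$b/8\le R(b). \tag{5}$$

If $\theta=0$, then (4) and (5) give $b\le64c^2\max\{1,D_0\}$.

Suppose that $\theta>0$. If $\Psi$ shatters some triples with gap $c_1$ around levels $r_i$, then each $r_i$ lies in $[c_1,1-c_1]$. The differences therefore shatter the same triples with gap $c_1\theta$ around the levels $\theta r_i$. Thus $\operatorname{fat}_{c_1}(\Psi)\le D_\theta$.

On any $b$ triples, $\Psi$ consequently has an empirical $L_2$ cover of radius $1/16$ and size at most $32^{C_0D_\theta}$. Replacing a function by its representative changes a signed sum by at most $b/16$. The maximal inequality for a finite class then gives

$$R(b)\le b/16+\sqrt{2bC_0D_\theta\ln32}.$$

Together with (5), this gives $b=O(D_\theta)$.

In both cases, condition (a) of Lemma 4 holds with $M=O(D_\theta+1)$ and $\phi(S,z)=[\![\lambda(\bar{A'}(S),z)\ge1/4]\!]$.

If $\phi(S,(x,y))=0$, then the ideal bag exceeds $3/4$ at $(x,y,v)$ for every $v\ne y$. By Hoeffding's inequality, with probability at least $1-ke^{-K/8}\ge1-1/N$, we have $P(x,y,v)>1/2$ for all such $v$. Every table in $\Delta$ satisfies $P(x,y,v)+P(x,v,y)\le1$, so $y$ is then the unique prediction. This verifies condition (b). ∎

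**Example 3.** Take $\theta=0$, and suppose that some $f\in\mathcal F$ almost surely ranks the correct label strictly first. Then $O((D_0+\ln(2/\delta))/\epsilon)$ examples suffice for error $\epsilon$, for any number of labels.

For scores that are linear in $p$ parameters, $D_0\le p$; independence of $k$ in this case is due to Daniely and Shalev-Shwartz [11]. For scores computed from $(x,y)$ by a ReLU network with $W$ weights and $L$ layers, a comparison is computed by two copies of the network. The VC bound of [3] then gives $D_0=O(WL\log W)$.

This does not conflict with [5]. The Natarajan dimension concerns only the comparisons in which the top-ranked label takes part, whereas $D_0$ concerns all of them.

**Example 4.** Return to boosting, and let $\mathcal F$ be the convex hull of $H\cup(-H)$. Let $d_\rho(H)$ be the largest number of triples $(x_i,y_i,v_i)$ such that, for every choice of signs, some $f\in\mathcal F$ has $\sigma_i\,\partial f(x_i,y_i,v_i)\ge\rho$ for all $i$.

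The differences form a convex symmetric class. If $g_\sigma$ and $g_{-\sigma}$ realize opposite patterns around some levels, then $(g_\sigma-g_{-\sigma})/2$ realizes $\sigma$ around zero with the same gap. Hence $D_\theta=d_{c_1\theta}(H)$.

Now suppose that the weak learner has advantage $\gamma$. Use $A_T$ with $T\ge2\gamma^{-2}\ln(kN)$, and take $\theta=\gamma/2$. Lemma 5 and Theorem 9 give, with probability at least $1-\delta$, error

$$O\!\left(\frac{d_{c_1\gamma/2}(H)+\ln(2/\delta)}{N}\right).$$

For a symmetric class of binary classifiers, $d_\rho$ is the $\rho$-VC dimension of [2], and this is the bound of [9]. The same bound therefore holds for every $k$, although here the final hypothesis is not a single weighted vote.

## A Proof of Theorem 3

We first record two properties of $R$. It is nondecreasing, by Jensen's inequality applied to the last sign. It also satisfies

$$R(3b)\ge\tfrac32R(b). \tag{6}$$

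To see this, repeat each of $b$ functionals three times. A sum of three independent uniform signs is a uniform sign multiplied by an independent magnitude of mean $3/2$. Jensen's inequality, applied to the magnitudes, gives (6).

Now put $n=3(N+1)$, fix $\eta>0$, and choose $g_1,\dots,g_n\in G$ that attain $R(n)$ to within $\eta$. Draw uniform signs $\sigma_1,\dots,\sigma_n$. Generate each outcome by choosing an index $i$ uniformly and returning $-\sigma_ig_i$, which belongs to $G$. For this distribution,

$$L(f)=-\frac1n\sum_{i=1}^n\sigma_ig_i(f),\qquad
\mathrm E_\sigma\inf_{f\in\Delta}L(f)\le-\frac{R(n)-\eta}{n}.$$

Let $I$ be the set of indices used in the sample. It has at most $N$ elements and is independent of $\sigma$. Given the sampled indices and their signs, the remaining signs are uniform and independent of $\hat f$. Therefore

$$\mathrm E\,L(\hat f)=-\frac1n\,\mathrm E\sum_{i\in I}\sigma_ig_i(\hat f)\ge-\frac{R(N+1)}n.$$

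By (6), the expected excess loss, averaged over $\sigma$, is at least

$$\frac{R(n)-R(N+1)-\eta}{n}\ge\frac{R(N+1)}{6(N+1)}-\frac\eta n.$$

Some choice of $\sigma$ attains at least this average. Letting $\eta\to0$ proves the theorem. ∎
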